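# The Price of Gradient Feedback in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pedramfar and Aggarwal showed that, on a class of convex losses closed under quadratization, one gradient at the played point is as useful as any number of gradient queries. We determine how much of this survives without the closure hypothesis. For squared distances to lines, two gradient queries per round give $O(\log T)$ regret in every dimension, while semi-bandit feedback forces $\Omega(\sqrt T)$ regret in dimension $d\ge\sqrt T$. For every $q$, we construct a class on which $q+1$ queries give $O(\log T)$ regret and $q$ queries force $\Omega(\sqrt T)$, even for randomized algorithms facing an oblivious adversary. We then show that the dependence on $d$ and $q$ in our construction is nearly optimal. Among Lipschitz convex classes with regret at most $R$ when every loss is revealed entirely, the worst minimax regret with $q$ gradient queries is
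$$\min\Big\{\sqrt T,\ R\Big(1+\frac{d}{\log 2q}\Big)\Big\}$$
up to factors of $\log^2T$.

## 1 Introduction

In online convex optimization, an agent repeatedly commits to an action and then learns about a convex loss through an oracle. Most algorithms ask for a single gradient at the point just played, which is called semi-bandit feedback. This suffices for the optimal rates on convex, strongly convex and exp-concave losses.

Pedramfar and Aggarwal [1] turned this observation into a meta-algorithm. It converts any first order algorithm into a semi-bandit algorithm with no increase in regret, provided that the class contains the linear or quadratic lower models of its members. They read this as showing that semi-bandit feedback is generally sufficient for convex losses.

In this paper, we ask how far that result can be extended. Our contribution has two parts, summarized in Table 1.

(I) Without the closure hypothesis, the conclusion can fail as badly as possible.

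(II) Up to logarithms in $T$, we find the largest possible failure for every dimension and every number of queries.

**Table 1: Summary of the main results.** Here $m=\min\{d,\sqrt T\}$.

| Loss class | Richer feedback | Poorer feedback |
|---|---|---|
| Squared distances to lines | 2 queries: $O(\log T)$ | semi-bandit: $\Theta(m\log(1+T/m^2))$ |
| Theorem 3, with $d\gtrsim\sqrt T\log(2qT)$ | $q+1$ queries: $O(\log T)$ | $q$ queries: $\Theta(\sqrt T)$ |
| Worst class | entire loss: at most $R$ | $q$ queries: $\tilde\Theta(\min\{\sqrt T,R(1+d/\log 2q)\})$ |

The key results are the following.

**(i)** Theorem 2 separates semi-bandit feedback from two queries on a natural class of quadratics. A fully adaptive adversary can make a line look like a hyperplane, so one gradient cannot certify the curvature that is present.

**(ii)** Theorem 3 shows that each additional query can change the rate from $\sqrt T$ to $\log T$. The lower bound holds against oblivious adversaries and for every local oracle.

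**(iii)** Theorem 4 shows that, on any Lipschitz convex class, semi-bandit feedback costs a factor of at most $O(d\log T)$.

**(iv)** Theorem 5 reduces this factor to $\tilde O(1+d/\log 2q)$ with $q$ queries. Together with Theorem 3, it gives the tradeoff in the abstract (Theorem 6). Thus, in the worst case, $q$ queries save only a factor of about $\log q$.

**Related works:** The closest results are Theorem 3 of [1] and the minimax equivalence of convex and linear (or quadratic) games in [2]. Algorithms that exploit curvature from one gradient per round include [4, 5, 6]. Several gradients per round were used in [7] to improve dynamic regret. Dimension-dependent costs of *value* feedback are studied in [8, 9, 10]. We know of no earlier work that quantifies how the minimax static regret of a general convex class depends on the number of exact gradient queries.

Several of our tools are borrowed. Lemma 1 modifies the Online Newton Step [4]. The lower bound in Theorem 2 embeds online linear regression, whose $d\log T$ rate is classical [11]. Hiding a direction in a narrow cone follows the idea of the wall function in [12], and we also use the additive form of secret sharing (see [13]). The conclusion of Lemma 2 is a version of the central condition of [14], and the fixed-point step resembles defensive forecasting [15]. Minimax duality combined with an entropy budget comes from [16, 17]. Conditioning until little information remains is familiar from correlation rounding [18].

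## 2 Background and Notations

The domain $\mathcal K$ is the closed Euclidean unit ball of $\mathbb R^d$. A function class is *admissible* if its members are convex and continuously differentiable on $\mathcal K$, with gradients of norm at most 1. For a unit vector $v$, let $P_v=I-vv^\top$. We write $\|x\|_S^2=x^\top Sx$ and $a_+=\max\{a,0\}$. Logarithms are natural, and $c,C$ denote positive universal constants.

We fix a $1/T$-net $U\subset\mathcal K$ of $\mathcal K$ with $|U|\le(3T)^d$. We use two standard concentration bounds [19, 20]. If $v$ is uniform on the unit sphere of $\mathbb R^k$, $y$ is fixed, and $\xi\sim N(0,I_k)$, then
$$\mathbb P(|\langle v,y\rangle|>\epsilon\|y\|)\le2e^{-k\epsilon^2/2},\qquad \mathbb P(\|\xi\|>2\sqrt k)\le e^{-k/2}.\tag{1}$$

## 3 Problem Setup

We use the protocol of [1] with exact gradient oracles. The agent knows $T$ and the class $\mathbf F$, and may randomize. In round $t$, it plays $x_t\in\mathcal K$, the adversary selects $f_t\in\mathbf F$, and the agent queries $\nabla f_t$ at adaptively chosen points of $\mathcal K$. Earlier losses cannot be queried. The regret is
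$$\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u)\Big].$$
An *oblivious* adversary fixes all losses in advance. A *fully adaptive* adversary chooses $f_t$ as a function of $x_1,\dots,x_t$.

We compare three minimax values.

- $\mathcal R_T^{\rm sb}(\mathbf F)$ is the value for *semi-bandit* agents, which query only $x_t$, against fully adaptive adversaries.
- $\mathcal R_T^q(\mathbf F)$ is the value for agents making at most $q\ge1$ queries per round, against oblivious adversaries.
- $\mathcal R_T^\star(\mathbf F)$ is the largest, over horizons $1\le n\le T$, of the value against oblivious adversaries with *complete feedback*, where all of $f_t$ is revealed after each round.

For admissible classes, Online Gradient Descent [3] gives
$$\mathcal R^q_T(\mathbf F)\le\mathcal R_T^{\rm sb}(\mathbf F)\le\sqrt T.\tag{2}$$

**Remark 1.** Complete feedback can simulate any queries. It also makes randomization unnecessary, since replacing each action by its mean does not increase the expected loss. Hence, for each $n\le T$, some deterministic agent with complete feedback has regret at most $\mathcal R_T^\star(\mathbf F)+1$ on every sequence of length $n$.

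## 4 Re-statement of Previous Result: Classes closed under quadratization

A class of differentiable $\mu$-strongly convex functions, with $\mu\ge0$, is *closed under $\mu$-quadratization* if it contains $y\mapsto\langle g,y-x\rangle+\frac\mu2\|y-x\|^2$ whenever $g$ is a $\mu$-subgradient of one of its members at $x$.

**Theorem 1** ([1, Theorem 3]). *On such a class, every first order algorithm can be converted into a semi-bandit algorithm whose regret against fully adaptive adversaries is no larger.*

Closure provides one member of the class that is worst for all comparators at once. In our examples, the worst loss consistent with the feedback depends on the comparator.

## 5 Two queries to semi-bandit feedback

Our losses are strongly convex in all directions but one.

**Definition 1.** Let $0<\gamma\le1$. A function $f$ is *$\gamma$-curved with axis $v$*, where $\|v\|=1$, if for all $x,x+h\in\mathcal K$,
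$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\frac\gamma2\big(\|P_vh\|^2+\langle\nabla f(x),h\rangle^2\big).$$

An agent that learns the axes pays nothing for the dimension.

**Lemma 1.** *Suppose each $f_t$ is $G$-Lipschitz and $\gamma$-curved with axis $v_t$. A deterministic agent that receives $\nabla f_t(x_t)$ and $v_t$ can guarantee, for every $n$, regret at most $\frac\gamma2+\frac{1+3G^2}{2\gamma}\log(1+n)$ after $n$ rounds.*

Let $\mathbf L$ be the class of functions $\frac12\operatorname{dist}(\cdot,L)^2$, where $L$ is a line within distance 3 of the origin. Dividing by 4 makes this class admissible.

**Theorem 2.** *Let $d\ge2$ and $m=\min\{d,\sqrt T\}$. There is an agent with two queries per round whose regret on $\mathbf L$ against fully adaptive adversaries is at most $C\log(3T)$. On the other hand,*
$$\frac m{24}\log\Big(1+\frac T{m^2}\Big)\le\mathcal R^{\rm sb}_T(\mathbf L)\le Cm\log\Big(1+\frac T{m^2}\Big).$$
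*The lower bound holds even if the agent also observes $f_t(x_t)$.*

The proofs are in Appendices A and B.

## 6 $q+1$ queries to $q$ queries

The adversary of Theorem 2 knows where the agent will query. The next construction does not need this knowledge. Its losses are centered on a random walk, and the axis of each loss points to the end of the walk. Outside a narrow cone around the axis, the loss looks like an isotropic quadratic.

**Theorem 3.** *Let $q,T\ge1$ and $d\ge4000\log(2qT)$. There is an admissible class $\mathbf F$ with 1-Lipschitz gradients such that:*

- *$\mathcal R^q_T(\mathbf F)\ge\sqrt T/63$. This holds even if a query reveals the germ of $f_t$ at the queried point, and hence its value and all its derivatives.*
- *A deterministic agent that queries $q+1$ fixed points has, on every sequence of length at most $T$, regret at most*
$$C\log(3T)\Big(1+\frac{\sqrt T\log(2qT)}d\Big).$$

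The proof is in Appendix C.

**Remark 2.** The construction includes a small secret-sharing term, whose only role is to make exactly $q+1$ queries sufficient. Deleting it leaves the separation from complete feedback intact.

## 7 Complete feedback to semi-bandit feedback

We now turn to upper bounds for an arbitrary admissible class $\mathbf F$. Put
$$A=\mathcal R^\star_T(\mathbf F)+2,\qquad\eta=\frac1{129A}.$$
Small regret with complete feedback implies an exponential moment inequality.

**Lemma 2.** *Let $f$ be a finitely supported random element of $\mathbf F$, and let $x\in\mathcal K$ minimize $\mathbb Ef$ to within $1/T$. Then $\mathbb Ee^{\eta(f(x)-f(u))}\le1+1/T$ for every $u\in\mathcal K$.*

For a gradient $g$ that is attained at $x$ by some member of $\mathbf F$, define
$$\phi(x,g,u)=\sup\{f(x)-f(u):f\in\mathbf F,\ \nabla f(x)=g\}.$$
This replaces quadratization by a separate worst case for each comparator.

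> **Meta-algorithm 1: Complete feedback to semi-bandit**
>
> For $t=1,\dots,T$:
> 1. Set $\nu_t(u)\propto\exp\big(\eta\sum_{s<t}\phi(x_s,g_s,u)\big)$ on $U$.
> 2. Play a point $x_t$ such that $\sum_u\nu_t(u)e^{\eta\phi(x_t,g,u)}\le1+2/T$ for every gradient $g$ attainable at $x_t$.
> 3. Query $g_t=\nabla f_t(x_t)$.

**Theorem 4.** *For every admissible class, the point in Step 2 exists, and*
$$\mathcal R^{\rm sb}_T(\mathbf F)\le C\,d\log(3T)\,\big(\mathcal R_T^\star(\mathbf F)+1\big).$$

Lemma 2 and Theorem 4 are proved in Appendix D.

## 8 Complete feedback to $q$ queries

**Theorem 5.** *For every admissible class and every $q\ge1$,*
$$\mathcal R^q_T(\mathbf F)\le C\log(3T)\Big(1+\frac{d\log(3T)}{\log 2q}\Big)\big(\mathcal R^\star_T(\mathbf F)+1\big).$$

The proof is in Appendix E. By duality, we may assume a prior on the losses and the comparator. The agent keeps querying while it can gain more than $q^{-2/3}$ nats about the comparator. We split time into blocks on which the posterior mass of the true comparator grows by a factor of at most $q^{1/12}$. There are about $1+d\log T/\log q$ blocks, and convexity shows that each costs about as much as one game with complete feedback.

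## 9 Applications

**The price of $q$ queries:** Let $\Pi(d,T,q,R)$ be the supremum of $\mathcal R_T^q(\mathbf F)$ over admissible classes in dimension $d$ with $\mathcal R_T^\star(\mathbf F)\le R$.

**Theorem 6.** *For all $d,T,q\ge1$ and $R\ge1$, with $\Psi=\min\{\sqrt T,\ R(1+d/\log 2q)\}$,*
$$\frac{c\,\Psi}{\log^2(3T)}\le\Pi(d,T,q,R)\le C\,\Psi\log^2(3T).$$
*For $q=1$, the same bounds hold with $\mathcal R_T^{\rm sb}$ in place of $\mathcal R^1_T$.*

The proof is in Appendix F.

**Limits of Theorem 1:** By Theorem 2, when $T\ge d^3$, every conversion from two queries to semi-bandit feedback loses a factor $\Omega(d)$ on $\mathbf L$. By Theorem 4, a factor $O(d\log T)$ over $\mathcal R^\star_T+1$ is always enough.

**Beating gradient descent:** Take $d=T$ large and $q=\lfloor2^{\sqrt T}\rfloor$ in Theorem 3. The class has logarithmic regret with complete feedback. Yet $q$ queries per round improve on Online Gradient Descent by at most a constant factor.

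## 10 Conclusions

The closure hypothesis in the semi-bandit reduction of [1] cannot be dropped. Without it, the worst-case price of $q$ gradient queries is a factor $1+d/\log 2q$, up to logarithms in $T$, until the regret reaches $\sqrt T$.

Our general upper bounds are not computationally efficient, and Theorem 5 is proved only for oblivious adversaries. Removing these restrictions and closing the logarithmic gaps remain open.

## References

[1] M. Pedramfar, V. Aggarwal. A unified framework for analyzing meta-algorithms in online convex optimization. AAMAS 2026; arXiv:2402.08621.

[2] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT 2008.

[3] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[4] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

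[5] T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS 2016.

[6] K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.

[7] L. Zhang, T. Yang, J. Yi, R. Jin, Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. NeurIPS 2017.

[8] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT 2010.

[9] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[10] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[11] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS 2019.

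[13] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[14] T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[15] A. Chernov, Y. Kalnishkan, F. Zhdanov, V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 2010.

[16] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[17] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT 2015.

[18] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[19] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Lemma 1

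Let $g_t=\nabla f_t(x_t)$, $S_0=I$ and $S_t=S_{t-1}+P_{v_t}+g_tg_t^\top$. Start at $x_1=0$, and let $x_{t+1}$ be the projection of $x_t-\gamma^{-1}S_t^{-1}g_t$ onto $\mathcal K$ in the norm $\|\cdot\|_{S_t}$. Projection does not increase the distance to $u\in\mathcal K$, so
$$\langle g_t,x_t-u\rangle\le\frac\gamma2\big(\|x_t-u\|_{S_t}^2-\|x_{t+1}-u\|_{S_t}^2\big)+\frac1{2\gamma}g_t^\top S_t^{-1}g_t.$$
Definition 1 gives $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle-\frac\gamma2\|x_t-u\|^2_{S_t-S_{t-1}}$. Summing and telescoping,
$$\sum_{t=1}^n\big(f_t(x_t)-f_t(u)\big)\le\frac\gamma2\|u\|_{S_0}^2+\frac1{2\gamma}\sum_{t=1}^ng_t^\top S_t^{-1}g_t.\tag{3}$$

The matrix $\sum_{s\le t}v_sv_s^\top$ has trace $t$, so at most one of its eigenvalues exceeds $t/2$. Since $S_t\succeq(1+t)I-\sum_{s\le t}v_sv_s^\top$, all eigenvalues of $S_t$ except the smallest are at least $1+t/2$.

Let $\lambda_t$ be the smallest eigenvalue, with unit eigenvector $w_t$. Then $\lambda_t=w_t^\top S_tw_t\ge\lambda_{t-1}+\langle g_t,w_t\rangle^2$. Therefore
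$$g_t^\top S_t^{-1}g_t\le\frac{G^2}{1+t/2}+\frac{\langle g_t,w_t\rangle^2}{\lambda_t}\le\frac{G^2}{1+t/2}+\log\frac{\lambda_t}{\lambda_{t-1}}.$$
We have $\lambda_0=1$ and $\lambda_n\le1+n(1+G^2)\le(1+n)^{1+G^2}$. So the sum over $t\le n$ is at most $(1+3G^2)\log(1+n)$, and (3) finishes the proof. ∎

## B Proof of Theorem 2

**Upper bounds:** Let $f=\frac12\operatorname{dist}(\cdot,L)^2$, where $L$ has unit direction $v$. Then $g=\nabla f(x)=x-\operatorname{proj}_Lx$ is orthogonal to $v$, has norm at most 4, and satisfies
$$f(x+h)=f(x)+\langle g,h\rangle+\tfrac12\|P_vh\|^2.$$
Since $\langle g,h\rangle^2\le16\|P_vh\|^2$, the function $f$ is $\frac1{17}$-curved with axis $v$.

In each round, query $0$ and a fresh uniformly random unit vector $y$. Almost surely,
$$y-\nabla f(y)+\nabla f(0)=\langle v,y\rangle v\ne0.$$
The answers therefore determine $L=-\nabla f(0)+\mathbb Rv$, and Lemma 1 applies.

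With semi-bandit feedback, use the update of Appendix A with $S_t=mI+\sum_{s\le t}g_sg_s^\top$. Inequality (3) still holds, and the determinant bound of [4] gives
$$\sum_tg_t^\top S_t^{-1}g_t\le\log\frac{\det S_T}{\det S_0}\le d\log\Big(1+\frac{16T}{md}\Big).$$
For both $m=d$ and $m=\sqrt T$, this yields the claimed upper bound.

**Lower bound:** Let $e_1,\dots,e_T$ be independent uniform unit vectors, and put $a_t=\frac m{3(m^2+t)}$. Then
$$a_t\le\tfrac13,\qquad a_t\Big(1+\frac td\Big)\le1,\qquad\sum_ta_t^2\le\tfrac19.$$
Define
$$p_0=0,\qquad\epsilon_t=a_t\mathbf 1\{\|p_{t-1}\|\le\tfrac12\},\qquad p_t=p_{t-1}+\epsilon_te_t,\qquad u=p_T.$$
All $p_t$ lie in $\mathcal K$. Also $\mathbb E\|p_t\|^2\le1/9$, so Markov's inequality gives $\mathbb E\epsilon_t\ge a_t/2$.

Consider the hyperplane $E_t=\{y:\langle e_t,y-p_{t-1}\rangle=1\}$ and the regression loss
$$r_t(y)=\tfrac12\operatorname{dist}(y,E_t)^2=\tfrac12\big(1-\langle e_t,y-p_{t-1}\rangle\big)^2.$$
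The adversary samples all the $e_t$ in advance. On seeing $x_t$, it chooses a line $L_t\subseteq E_t$ through the projections of $x_t$ and $u$ onto $E_t$. These projections have norm at most $\sqrt5$, so $f_t=\frac12\operatorname{dist}(\cdot,L_t)^2$ belongs to $\mathbf L$.

At both $x_t$ and $u$, the functions $f_t$ and $r_t$ have the same value and gradient. By induction, $x_t$ depends only on the agent's seed and $e_1,\dots,e_{t-1}$. Jensen's inequality then gives $\mathbb Ef_t(x_t)\ge\frac12$.

For the comparator,
$$1-\langle e_t,u-p_{t-1}\rangle=1-\epsilon_t-\sum_{s>t}\epsilon_s\langle e_t,e_s\rangle.$$
The terms of the sum are martingale differences with conditional variances $\epsilon_s^2/d$. Hence
$$\mathbb Ef_t(u)=\tfrac12\,\mathbb E\Big[(1-\epsilon_t)^2+\frac1d\sum_{s>t}\epsilon_s^2\Big].$$
The regret is therefore at least
$$\sum_t\mathbb E\Big[\epsilon_t-\frac{\epsilon_t^2}2\Big(1+\frac{t-1}d\Big)\Big]\ge\frac14\sum_ta_t\ge\frac m{12}\log\Big(1+\frac T{2m^2}\Big)\ge\frac m{24}\log\Big(1+\frac T{m^2}\Big).$$
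Each fixed choice of $(e_t)$ defines a fully adaptive adversary, and one of them does at least as well as this average. ∎

## C Proof of Theorem 3

We first construct a function whose axis is hidden. Fix $0<\tau\le\frac12$ and a unit vector $v\in\mathbb R^k$. For $x\in\mathbb R^k$, write $s=\langle v,x\rangle$ and $z=P_vx$. Define
$$\rho(z)=\tau\sqrt{\|z\|^2+\tau^2},\qquad\beta=1-3\tau^2,\qquad H_v(x)=\tfrac12\|x\|^2-\tfrac\beta2\big(|s|-\rho(z)\big)_+^2.$$

**Lemma 3.** *The function $H_v$ is nonnegative and has a locally Lipschitz gradient. Moreover:*

*(a) If $|s|\le\tau\|x\|/2$, then $H_v=\frac12\|\cdot\|^2$ in a neighborhood of $x$.*

*(b) $H_v(sv)\le8\tau^2$ for $|s|\le2$.*

*(c) For $\|x\|\le2$, we have $|\langle\nabla H_v(x),v\rangle|\le6\tau$ and $\|P_v\nabla H_v(x)\|\le3$.*

*(d) Along any segment with direction $h$ in the ball of radius 2, the second derivative lies almost everywhere between $\tau^2\langle v,h\rangle^2+\frac12\|P_vh\|^2$ and $3\|h\|^2$.*

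*Proof.* The function $\rho$ is smooth and positive, with $\|\nabla\rho\|\le\tau$ and $0\preceq\nabla^2\rho\preceq I$. Let $\psi=|s|-\rho(z)$. It is smooth away from $s=0$ and negative near $s=0$, which gives the regularity. Nonnegativity follows from $\psi_+\le|s|$.

(a) The hypothesis implies $\|z\|\ge\|x\|/2$. So $|s|\le\tau\|z\|<\rho(z)$, and $\psi<0$ near $x$.

(b) We have $\rho(0)=\tau^2$ and $(|s|-\tau^2)_+^2\ge s^2-2|s|\tau^2$. Hence $2H_v(sv)\le3\tau^2s^2+2|s|\tau^2\le16\tau^2$.

(c) The derivative along $v$ has absolute value $|s|-\beta\psi_+\le3\tau^2|s|+\rho(z)\le6\tau$. The orthogonal component is $z+\beta\psi_+\nabla\rho(z)$, whose norm is at most $2+2\tau\le3$.

(d) Put $\alpha=\langle v,h\rangle$ and $\zeta=P_vh$. Almost everywhere on the segment, the second derivative equals
$$\|h\|^2-\beta\,\mathbf 1\{\psi>0\}\big(\langle\nabla\psi,h\rangle^2-\psi\,\zeta^\top\nabla^2\rho\,\zeta\big).$$
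The upper bound follows from $\psi\le2$. The lower bound follows from Cauchy–Schwarz:
$$\beta\langle\nabla\psi,h\rangle^2\le\beta(|\alpha|+\tau\|\zeta\|)^2\le\beta(1+2\tau^2)\big(\alpha^2+\tfrac12\|\zeta\|^2\big)\le(1-\tau^2)\big(\alpha^2+\tfrac12\|\zeta\|^2\big).\qquad∎$$

**The class:** Set
$$k=\lfloor d/4\rfloor,\qquad\tau^2=\frac{200\log(2qT)}k\le\frac14,\qquad\mu=\min\Big\{1,\frac1{64\tau^2\sqrt T}\Big\}.$$
Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Choose distinct nonzero points $b_0,\dots,b_q$ in the open unit ball of $\mathbb R^{d-k}$. Choose smooth functions $\chi_0,\dots,\chi_q$ with pairwise disjoint compact supports avoiding $0$, such that $\chi_i=1$ near $b_i$.

For *shares* $\sigma_0,\dots,\sigma_q\in[0,1)^{d-k}$, let
$$B_\sigma(x'')=\tfrac12\|x''\|^2+\delta\sum_{i=0}^q\chi_i(x'')\langle\sigma_i,x''\rangle.$$
Fix $\delta>0$ so small that $\frac12I\preceq\nabla^2B_\sigma\preceq\frac32I$ for all shares. Since $B_\sigma$ and its gradient vanish at $0$, we have $B_\sigma\ge0$, and $\|\nabla B_\sigma\|\le\frac32$ on the unit ball.

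Call $(p,e,v)\in(\mathbb R^k)^3$ *legal* if $\|p\|\le1$, $\|e\|\le1$, $\|v\|=1$ and $|\langle e,v\rangle|\le\tau$. Let $\mathbf G$ consist of the functions
$$f(x)=\mu H_v(x'-p)-\langle e,x'\rangle+\mu B_\sigma(x''),\tag{4}$$
where $(p,e,v)$ is legal and, coordinatewise,
$$\sum_{i=0}^q\sigma_i\equiv\tfrac14(p,e,v,0,\dots,0)\pmod1.\tag{5}$$

Identify $v$ with $(v,0)$. By Lemma 3(c), every gradient $g$ of $f$ on $\mathcal K$ satisfies $|\langle g,v\rangle|\le7\tau$ and $\|P_vg\|\le6$. Thus $\|g\|\le7$. By Lemma 3(d), $f$ is convex with a 3-Lipschitz gradient. So $\mathbf F=\mathbf G/7$ is admissible and has 1-Lipschitz gradients. We prove both bounds for $\mathbf G$ and then divide by 7.

**Upper bound:** The $x''$-component of $\nabla f(0,b_i)$ is $\mu(b_i+\delta\sigma_i)$. Querying these $q+1$ points reveals all the shares, and then (5) determines $f$.

With $\alpha=\langle v,h\rangle$ and $\zeta=P_vh$, we have $\langle g,h\rangle^2\le85(\tau^2\alpha^2+\|\zeta\|^2)$ for every gradient $g$ of $f$. The second derivative of $f$ in direction $h$ is almost everywhere at least
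$$\mu\big(\tau^2\alpha^2+\tfrac12\|\zeta\|^2\big)\ge\frac\mu{340}\big(\|\zeta\|^2+\langle g,h\rangle^2\big).$$
So $f$ is $\frac\mu{340}$-curved with axis $v$. Lemma 1 gives regret $C\log(3T)/\mu$, which is the stated bound.

**Lower bound:** Draw $e_1,\dots,e_T$ independently from $N(0,I_k/(4k))$, and put
$$p_t=\frac1{\sqrt T}\sum_{s\le t}e_s,\qquad v_t=\frac{p_T-p_t}{\|p_T-p_t\|}\quad(t<T).$$
Let $v_T$ be an independent uniform unit vector. Then each $v_t$ is uniform on the sphere and independent of $e_1,\dots,e_t$.

In each round, draw fresh shares uniformly subject to (5), and define $f_t$ by (4) with the triple $(p_t,e_t,v_t)$. Let $\mathcal E_0$ be the event that all $T$ triples are legal. The oblivious adversary plays $(f_t)$ on $\mathcal E_0$, and a fixed sequence from $\mathbf G$ otherwise.

On $\mathcal E_0$, compare with $u=(p_T,0)$. Lemma 3(b) gives $f_t(u)\le8\mu\tau^2-\langle e_t,p_T\rangle$, while $f_t(x_t)\ge-\langle e_t,x_t'\rangle$. Since $8\mu\tau^2T\le\sqrt T/8$, the expected regret is at least
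$$\mathbb E\Big[\mathbf 1_{\mathcal E_0}\sum_t\langle e_t,p_T-x_t'\rangle\Big]-\frac{\sqrt T}8-14T\,\mathbb P(\mathcal E_0^c).\tag{6}$$

The germ of $f_t$ at a point involves at most one share, so each round exposes at most $q$ shares. Conditionally on the triples and on everything seen so far, each newly exposed share is uniform, because another share of that round remains unexposed. We may therefore make all shares independent and uniform without changing (6).

Next consider a *reference run*. It uses the same seed, vectors $e_t$ and independent shares, but replaces every $H_{v_t}$ by $\frac12\|\cdot\|^2$. (Extend the agent arbitrarily to any answers on which it is undefined.) Let $\hat x_t$ be its actions and $y_{t,i}$ its queries. Then $\hat x_t$ is independent of $e_t$, and $(y_{t,i},p_t)$ is independent of $v_t$.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and
$$|\langle v_t,y'_{t,i}-p_t\rangle|\le\tfrac\tau2\|y'_{t,i}-p_t\|\quad\text{for all }t,i.$$
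On $\mathcal E$, Lemma 3(a) and induction on the queries show that the two runs coincide. By (1) and a union bound,
$$\mathbb P(\mathcal E^c)\le T(2q+4)e^{-k\tau^2/8}\le3(2qT)^{-24}\le10^{-6}T^{-2}.$$

Let $X=\sum_t\langle e_t,p_T-\hat x_t'\rangle$. Then $\mathbb EX=\sqrt T/4$. Also $(\mathbb EX^2)^{1/2}\le2T$, since $\mathbb E\|e_t\|^4$ and $\mathbb E\|p_T\|^4$ are at most 1. On $\mathcal E_0\setminus\mathcal E$, the sum in (6) is at least $-2T$. Hence (6) is at least
$$\frac{\sqrt T}4-2T\sqrt{\mathbb P(\mathcal E^c)}-\frac{\sqrt T}8-14T\,\mathbb P(\mathcal E^c)\ge\frac{\sqrt T}9.\qquad∎$$

## D Proof of Lemma 2 and Theorem 4

*Proof of Lemma 2.* Let $Z=f(x)-f(u)\in[-2,2]$ and $\theta=(-\mathbb EZ)_+$. By hypothesis, $-\theta\le\mathbb EZ\le-\theta+1/T$.

Draw $n\le T$ independent copies of $f$, and let $S$ be the corresponding sum of copies of $Z$. Every agent has expected loss at least $n\mathbb Ef(x)-1$. Comparing with the better of $x$ and $u$ gives
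$$\mathbb ES_+\le\mathcal R_T^\star(\mathbf F)+1\le A.$$

Take $n=\min\{T,\lfloor A/\theta\rfloor\}$, with $n=T$ if $\theta=0$. Since $\theta\le2\le A$, we have $n\ge1$ and $1/n\le1/T+2\theta/A$. For $W=S-\mathbb ES$,
$$\mathbb E|W|=2\mathbb EW_+\le2(\mathbb ES_++n\theta)\le4A.$$

Put $w^2=\mathbb EW^2=n\operatorname{Var}Z$. Then $\mathbb EW^4\le3w^4+16w^2$. If $w\ge4$, Hölder's inequality gives $\mathbb E|W|\ge w^3/(\mathbb EW^4)^{1/2}\ge w/2$. So $w\le8A$ in all cases. Using $(\mathbb EZ)^2\le2\theta+1/T$, we obtain
$$\mathbb EZ^2\le\frac{64A^2}n+2\theta+\frac1T\le\frac{65A^2}T+129A\theta.$$
Finally, $e^y\le1+y+y^2$ for $|y|\le1$. The choice of $\eta$ cancels the terms in $\theta$, leaving
$$\mathbb Ee^{\eta Z}\le1+\frac{\eta+65\eta^2A^2}T\le1+\frac1T.\qquad∎$$

*Proof of Theorem 4.* Suppose that Step 2 fails for some distribution $\nu$ on $U$. Then, for every $x\in\mathcal K$, there are a vector $g_x$ and functions $f_{x,u}\in\mathbf F$ with $\nabla f_{x,u}(x)=g_x$ such that
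$$\sum_u\nu(u)e^{\eta(f_{x,u}(x)-f_{x,u}(u))}>1+2/T.\tag{7}$$

Cover $\mathcal K$ by finitely many open balls of radius $1/(2T)$ with centers $y_i\in\mathcal K$. Let $(\lambda_i)$ be a subordinate continuous partition of unity, and put $g(x)=\sum_i\lambda_i(x)g_{y_i}$. By Brouwer's theorem, $x\mapsto\operatorname{proj}_{\mathcal K}(x-g(x))$ has a fixed point $x^*$. It satisfies $\langle g(x^*),w-x^*\rangle\ge0$ for all $w\in\mathcal K$.

Let $Y=y_i$ with probability $\lambda_i(x^*)$, so that $\|Y-x^*\|\le1/(2T)$. For every $u\in U$ and $w\in\mathcal K$,
$$\mathbb Ef_{Y,u}(w)\ge\mathbb E\big[f_{Y,u}(Y)+\langle g_Y,w-Y\rangle\big]\ge\mathbb Ef_{Y,u}(x^*)-1/T.$$
Thus Lemma 2 applies at the same point $x^*$ for every $u$. The left side of (7), averaged over $x=Y$, is then at most $e^{\eta/(2T)}(1+1/T)<1+2/T$. This is a contradiction.

Step 2 ensures that the total unnormalized weight after $T$ rounds is at most $e^2|U|$. So, for every $u\in U$,
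$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sum_t\phi(x_t,g_t,u)\le129A\,(2+\log|U|).$$
Passing from $U$ to $\mathcal K$ adds at most 1. ∎

## E Proof of Theorem 5

If $q<(3T)^{12}$, the claim follows from Theorem 4 and (2). So assume $\Gamma:=q^{1/12}\ge3T$. If $\log|U|>\Gamma^2$, then $d\log(3T)/\log 2q\ge cT$, and (2) suffices. So assume also that $\log|U|\le\Gamma^2$. We normalize $f(0)=0$ for all $f\in\mathbf F$, which changes neither gradients nor regret.

**Probes:** A *probe* at $y\in U$ queries the gradient at the $T$ points $jy/T$, for $1\le j\le T$. The function $s\mapsto\langle\nabla f(sy),y\rangle$ is monotone with values in $[-1,1]$, so its Riemann sum estimates $f(y)$ to within $2/T$. Round this estimate to a multiple of $1/T$ in $[-1,1]$, and round $\nabla f(y)$ to $U$.

These define an affine function $\ell_{f,y}$, taken from a finite set, which is within $5/T$ on $\mathcal K$ of the tangent to $f$ at $y$. In particular, on $\mathcal K$,
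$$|\ell_{f,y}|\le3,\qquad\ell_{f,y}\le f+\frac5T,\qquad\ell_{f,y}(z)\ge f(z)-\frac7T\ \text{ if }\|z-y\|\le\frac1T.\tag{8}$$

The following lemma lets us replace the comparator by a conditional mean once no probe is informative.

**Lemma 4.** *Let $(f,u,M)$ be finitely supported, with $f\in\mathbf F$ and $u\in U$. Let $\nu$ be the law of $u$, and let $\bar f=\mathbb Ef$. Suppose that the mutual information satisfies $I(u;\ell_{f,y})\le\Gamma^{-8}$ for every $y\in U$. Suppose also that, for some distribution $Q$,*
$$\mathbb P(M=\omega,u=w)\le\Gamma^3Q(\omega)\nu(w)\quad\text{for all }\omega,w.$$
*Then $\mathbb E\,\bar f(\mathbb E[u\mid M])\le\mathbb Ef(u)+14/T$.*

*Proof.* On the supports of $M$ and $u$, put
$$r(\omega,w)=\frac{\mathbb P(M=\omega,u=w)}{Q(\omega)\nu(w)}\in[0,\Gamma^3].$$
Let $\bar u_\omega=\mathbb E[u\mid M=\omega]$, and choose $y_\omega\in U$ within $1/T$ of $\bar u_\omega$. Let $u'\sim\nu$ be independent of $f$.

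By Pinsker's inequality, the laws of $(u,\ell_{f,y_\omega})$ and $(u',\ell_{f,y_\omega})$ are within total variation distance $\Gamma^{-4}$. Since $|r\ell|\le3\Gamma^3$,
$$\mathbb E\big[r(\omega,u')\ell_{f,y_\omega}(u')\big]\le\mathbb E\big[r(\omega,u)\ell_{f,y_\omega}(u)\big]+6/\Gamma.$$
Multiply by $Q(\omega)$ and sum over $\omega$. Because $\ell_{f,y_\omega}$ is affine, the left side becomes
$$\sum_\omega\mathbb P(M=\omega)\,\mathbb E\ell_{f,y_\omega}(\bar u_\omega)\ge\mathbb E\bar f(\bar u_M)-7/T.$$
Because $\sum_\omega Q(\omega)r(\omega,w)=1$, the right side is at most $\mathbb Ef(u)+5/T+2/T$. Both estimates use (8). ∎

**The agent:** Consider deterministic agents that play in $U$, make at most $\Gamma^{11}$ probes in total, and use only the results $\ell_{f,y}$. There are finitely many of them, and each makes at most $T\Gamma^{11}\le q$ queries. By the minimax theorem, it suffices to fix a finitely supported prior on $(f_1,\dots,f_T,u)\in\mathbf F^T\times U$ and find one such agent for which
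$$\mathbb E\sum_t\big(f_t(x_t)-f_t(u)\big)\tag{9}$$
satisfies the claimed bound. Restricting the comparator to $U$ costs at most 1.

Let $h_t$ be the history at the end of round $t$. The agent proceeds as follows.

1. It plays $x_t\in U$ within distance $1/T$ of a minimizer of $\mathbb E[f_t\mid h_{t-1}]$.
2. While some $y\in U$ has $I(u;\ell_{f_t,y})>\Gamma^{-8}$ under the current posterior, it probes such a point.

The loop terminates, since each probe shrinks the finite support of the posterior. By the chain rule for information, the expected total number of probes is at most $\Gamma^8\log|U|\le\Gamma^{10}$. So the budget $\Gamma^{11}$ is exceeded with probability at most $1/T$. Enforcing the budget changes (9) by at most 4, and we analyze the agent without it.

**Blocks:** Let $\nu_t$ be the law of $u$ given $h_t$, and let $\pi_t=\nu_t(u)$. Partition $\{1,\dots,T\}$ into random blocks, working backwards from $b=T$. The block ending at $b$ is the longest interval $[a,b]$ with
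$$\pi_b\le\Gamma\pi_t\quad\text{for all }t\in[a,b].$$
If $a>1$, then $\pi_{a-1}<\pi_b/\Gamma$. Hence the number $J$ of blocks satisfies $\min_t\pi_t\le\Gamma^{-(J-1)}$. For each $t$, we have $\mathbb P\big(\pi_t<1/(T^2|U|)\big)\le T^{-2}$. So, with probability at least $1-1/T$,
$$J\le J_0:=1+\frac{\log(T^2|U|)}{\log\Gamma}.\tag{10}$$

Let $M_t=(a,b,h_b)$, where $[a,b]$ is the block containing $t$, and let $\bar u_t=\mathbb E[u\mid M_t]$. When $M_t=(a,b,h)$, this is the mean of $u$ given that $h_b=h$ and $[a,b]$ is a block. Therefore **$\bar u_t$ is constant on each block**.

The event $\{M_t=(a,b,h),\,u=w\}$ forces $\nu_b(w)\le\Gamma\nu_t(w)$. Consequently,
$$\mathbb P\big(M_t=(a,b,h),\,u=w\mid h_t\big)\le\Gamma\,\mathbb P(h_b=h\mid h_t)\,\nu_t(w).$$
Let $Q$ choose a pair $(a,b)$ with $a\le t\le b$ uniformly, and then draw $h_b$ given $h_t$. There are at most $T^2\le\Gamma^2$ such pairs, so the domination hypothesis of Lemma 4 holds conditionally on $h_t$. The information hypothesis holds because the probing loop has ended.

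Put $\bar f_t=\mathbb E[f_t\mid h_t]$. Since $M_t$ determines $h_t$, Lemma 4 yields
$$\mathbb E\bar f_t(\bar u_t)\le\mathbb Ef_t(u)+14/T.\tag{11}$$

**Regret within a block:** For the analysis only, draw $f_t'$ from the law of $f_t$ given $h_t$, using fresh independent randomness for each $t$. Conditionally on the whole original game, $f'_t$ has mean $\bar f_t$. Define
$$D(a,b)=\max_{w\in\mathcal K}\sum_{t=a}^b\big(f'_t(x_t)-f_t'(w)\big).$$
By (11) and the constancy of $\bar u_t$ on blocks, (9) is at most
$$14+\mathbb E\sum_t\big(f_t'(x_t)-f_t'(\bar u_t)\big)\le14+\mathbb E\sum_{\text{blocks }[a,b]}D(a,b).\tag{12}$$

Fix a deterministic interval $[a,b]$. Run the agent of Remark 1 on $f_a',\dots,f_b'$, and call its actions $z_t$. Then
$$D(a,b)\le A+\sum_{t=a}^b\big(f'_t(x_t)-f'_t(z_t)\big).$$
Both $x_t$ and $z_t$ are determined by $(h_{t-1},f_1',\dots,f'_{t-1})$. Given these variables, $f_t'$ has the law of $f_t$ given $h_{t-1}$, whose mean is minimized by $x_t$ to within $1/T$. Applying Lemma 2 in each round gives
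$$\mathbb E\exp\Big(\eta\sum_{t=a}^b\big(f_t'(x_t)-f_t'(z_t)\big)\Big)\le(1+1/T)^T\le e.$$
By Markov's inequality and a union bound over intervals, with probability at least $1-1/T$,
$$D(a,b)\le D_0:=A+129A\log(eT^3)\quad\text{for all }a\le b.\tag{13}$$

The sum over blocks in (12) never exceeds $2T$. By (10) and (13), its expectation is at most $J_0D_0+4$. Substituting $|U|\le(3T)^d$ and $\log\Gamma=\frac1{12}\log q$ proves the theorem. ∎

## F Proof of Theorem 6

Write $\Lambda=\log(3T)$, and note that $\log(2qT)\le3\Lambda\log 2q$. The upper bounds follow from (2) and Theorems 4 and 5. By (2), it suffices to prove the lower bound for $\mathcal R_T^q$.

Suppose first that $d\ge4000\log(2qT)$. The class of Theorem 3 has
$$\mathcal R_T^\star\le R_0:=C\Lambda\Big(1+\frac{\sqrt T\log(2qT)}d\Big).$$
Multiply its members by $\min\{1,R/R_0\}$. The resulting class is admissible and has $\mathcal R_T^\star\le R$. Since $R\ge1$,
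$$\mathcal R^q_T\ge\frac{\sqrt T}{63}\min\Big\{1,\frac R{R_0}\Big\}\ge\frac c\Lambda\min\Big\{\sqrt T,\frac{Rd}{\log(2qT)}\Big\}\ge\frac{c'\,\Psi}{\Lambda^2}.$$

Otherwise, $1+d/\log 2q\le C\Lambda$. Take the two linear losses $\pm\kappa\langle e,x\rangle$, where $e$ is a unit vector and $\kappa=\min\{1,R/\sqrt T\}$. Online Gradient Descent gives $\mathcal R_T^\star\le\kappa\sqrt T\le R$. Independent random signs and Khintchine's inequality give
$$\mathcal R^q_T\ge\kappa\sqrt{T/2}\ge c\,\Psi/\Lambda.\qquad∎$$
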